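# A short coordinatewise proof of the KKT theorem for restricted NCP-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima introduced two classes $\Phi_{++}\subset\Phi_+$ of differentiable restricted NCP-functions, defined by sign conditions on the partial derivatives. They showed that a KKT point of the associated nonnegatively constrained problem solves the nonlinear complementarity problem exactly when it is strictly regular (for $\Phi_+$) or regular (for $\Phi_{++}$). We derive both assertions, with unchanged hypotheses, from one scalar inequality and without auxiliary results. A single table of signs verifies the hypotheses for their three examples. For two of these examples, we also prove their second-order theorem directly. It concerns nondegenerate solutions with linearly independent active gradients.

**Key words:** Nonlinear complementarity problem, restricted NCP-function, KKT point, regularity, sign reversal.

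## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. A solution of the nonlinear complementarity problem (NCP) is a point $x$ with

$$x_i\ge 0,\qquad F_i(x)\ge 0,\qquad x_iF_i(x)=0\qquad (i=1,\dots,n).$$

Put $S=\{(a,b)\in R^2\mid a\ge0\}$ and $Q=\{(a,b)\in S\mid b\ge 0,\ ab=0\}$. The NCP asks that every pair $(x_i,F_i(x))$ lie in $Q$.

**Definition 1.1** A *restricted NCP-function* is a function $\phi:S\to R$ whose zero set is $Q$.

We assume throughout that $\phi$ is differentiable on $S$, with partial derivatives $\partial_a\phi$ and $\partial_b\phi$. The associated minimization problem is

$$\min_{x\ge0} f(x),\qquad f(x)=\sum_{i=1}^n\phi(x_i,F_i(x)). \tag{1}$$

Its Karush–Kuhn–Tucker (KKT) conditions, with $\lambda=\nabla f(x)$, are

$$x_i\ge0,\qquad \lambda_i\ge0,\qquad x_i\lambda_i=0\qquad(i=1,\dots,n). \tag{2}$$

The basic question is when (2) forces $x$ to solve the NCP. It was answered by Facchinei and Kanzow [3] for the implicit Lagrangian, by Fischer [6] for the squared Fischer–Burmeister function, and by Solodov [10] for the first two of the following functions, in which $[t]_+=\max\{t,0\}$:

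(i) $\phi_{RG}(a,b)=ab+\frac1{2\alpha}\left([a-\alpha b]_+^2-a^2\right)$, where $\alpha>0$;

(ii) $\phi_S(a,b)=a[b]_+^2+[-b]_+^2$;

(iii) $\phi_A(a,b)=a[b]_+^3+\frac12\left(\sqrt{a^2+b^2}-a-b\right)^2$.

The first gives Fukushima's regularized gap function [7]. The third is due to Yamashita and Fukushima [11], whose main theorem [11, Theorem 2.2] covers all three within an axiomatic framework.

With $r=\sqrt{a^2+b^2}$ and $\psi=a+b-r$, the gradients are

$$\nabla\phi_{RG}=\left([b-a/\alpha]_+,\ \ \min\{a,\alpha b\}\right), \tag{3}$$

$$\nabla\phi_S=\left([b]_+^2,\ \ 2a[b]_+-2[-b]_+\right), \tag{4}$$

$$\nabla\phi_A=\left([b]_+^3+(1-a/r)\psi,\ \ 3a[b]_+^2+(1-b/r)\psi\right)\qquad(r>0). \tag{5}$$

Also $\nabla\phi_A(0,0)=0$, because $\phi_A=O(r^2)$ near the origin.

Our aim is a simpler proof of that theorem. In [11], one half is left to an adaptation of [3]. The other half follows [6]: regularity supplies a test vector, and inner products with that vector are estimated until a contradiction appears. We instead use the KKT conditions in each coordinate, before any test vector is chosen. This gives inequality (8) below, from which both halves can be read off.

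The use of coordinatewise products is not new. It underlies the Fiedler–Pták characterizations of $P$- and $P_0$-matrices (see [1]). It is also the usual device in stationarity results under a $P_0$ hypothesis, such as those of Facchinei and Soares [4] and, with bound constraints, Ferris, Kanzow and Munson [5]. We borrow this device and observe that it proves the full necessary and sufficient conditions of [11].

As to notation, $\nabla F(x)$ is the matrix with columns $\nabla F_i(x)$, $e_i$ is the $i$th unit vector, and inequalities between vectors are componentwise. For $x\ge0$ we set

$$u_i=\partial_a\phi(x_i,F_i(x)),\qquad v_i=\partial_b\phi(x_i,F_i(x)),\qquad w=\nabla F(x)v.$$

The chain rule then reads

$$\lambda=\nabla f(x)=u+w. \tag{6}$$

## 2. KKT points and regularity

We first recall the two classes of [11] and check that they contain the examples. The proof of the main theorem does not depend on this check.

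**Definition 2.1** A differentiable restricted NCP-function $\phi$ is in $\Phi_+$ if the following hold for all $(a,b)\in S$:

- **C.1** $\partial_b\phi(a,b)=0$ exactly when $(a,b)\in Q$;
- **C.2** $\partial_a\phi(a,b)\,\partial_b\phi(a,b)\ge0$;
- **C.3** $\partial_b\phi(0,b)\le0$.

It is in $\Phi_{++}$ if, in addition,

- **C.4** $\partial_a\phi(a,b)\,\partial_b\phi(a,b)=0$ only when $(a,b)\in Q$.

**Theorem 2.1** ([10, 11]) *The functions $\phi_{RG}$, $\phi_S$ and $\phi_A$ are nonnegative on $S$ and lie in $\Phi_+$. The last one lies in $\Phi_{++}$.*

**Proof.** The half-plane $S$ splits into three regions, on which $(\partial_a\phi,\partial_b\phi)$ has the following signs.

| | $Q$ | $a>0,\ b>0$ | $a\ge 0,\ b<0$ |
|---|---|---|---|
| $\phi_{RG}$ | $(\ge0,\ 0)$ | $(\ge0,\ +)$ | $(0,\ -)$ |
| $\phi_S$ | $(\ge0,\ 0)$ | $(+,\ +)$ | $(0,\ -)$ |
| $\phi_A$ | $(\ge0,\ 0)$ | $(+,\ +)$ | $(-,\ -)$ |

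The first two rows are immediate from (3) and (4). For the third, use (5). On the three regions, $\psi$ is respectively zero, positive (as $(a+b)^2>r^2$) and negative (as $a\le r$ and $b<0$). Off $Q$ we have $r>\max\{a,b\}$, so both coefficients of $\psi$ are positive. The terms containing $[b]_+$ are nonnegative and vanish for $b<0$, and $a[b]_+^2$ vanishes on $Q$.

The table gives C.1–C.3 for each row and C.4 for the last. Finally, all three functions have $\phi(a,0)=0$, so $\phi(a,b)=b\,\partial_b\phi(a,\theta b)$ for some $\theta\in(0,1)$. Since $(a,\theta b)$ is in the same region as $(a,b)$, each function is zero on $Q$ and positive on $S\setminus Q$. $\square$

For $x\ge0$, let $\mathcal P$, $\mathcal C$ and $\mathcal N$ be the sets of indices at which $v_i$ is positive, zero and negative, respectively. Put

$$Y=\{y\in R^n\mid y_{\mathcal P}\ge0,\ y_{\mathcal C}=0,\ y_{\mathcal N}\le0\}.$$

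Thus $y\in Y$ means that each $y_i$ is a nonnegative multiple of $v_i$. The next definition is that of [11]; related notions appear in [2, 3, 8, 9].

**Definition 2.2** A point $x\ge0$ is *regular* if, for every $z$ with

$$z\ne0,\qquad z_{\mathcal P}>0,\qquad z_{\mathcal C}=0,\qquad z_{\mathcal N}<0, \tag{7}$$

some nonzero $y\in Y$ satisfies $\langle y,\nabla F(x)z\rangle\ge0$. It is *strictly regular* if, for every such $z$, some $y\in Y$ satisfies $\langle y,\nabla F(x)z\rangle>0$.

We can now prove the main theorem.

**Theorem 2.2** ([11, Theorem 2.2]) *Let $x$ satisfy the KKT conditions (2).*

*(a) For $\phi\in\Phi_+$, the point $x$ solves the NCP if and only if it is strictly regular.*

*(b) For $\phi\in\Phi_{++}$, the point $x$ solves the NCP if and only if it is regular.*

**Proof.** By C.1, $x$ solves the NCP exactly when $v=0$. In that case no $z$ satisfies (7), so both regularity conditions hold.

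Let $v\neq0$. For each $i$, either $\lambda_i=0$, or else $\lambda_i>0$, $x_i=0$ and $v_i\le0$ by C.3. Hence $v_i\lambda_i\le0$, and (6) and C.2 give

$$v_iw_i\ \le\ -u_iv_i\ \le\ 0. \tag{8}$$

For $\phi\in\Phi_{++}$, the last inequality is strict whenever $v_i\ne0$, by C.1 and C.4.

For any $y\in Y$, each $y_i$ is a nonnegative multiple of $v_i$. So every term of $\langle y,\nabla F(x)v\rangle=\sum_i y_iw_i$ is nonpositive, and for $\phi\in\Phi_{++}$ every term with $y_i\ne0$ is negative. Thus $z=v$ violates strict regularity in case (a) and regularity in case (b). $\square$

The familiar matrix criteria also follow from (8), without passing through regularity. We use the Fiedler–Pták characterizations [1, Theorems 3.3.4 and 3.4.2]: a matrix $M$ is a $P$-matrix (respectively, a $P_0$-matrix) if and only if every $z\ne0$ has a component $z_i\ne0$ with $z_i(Mz)_i>0$ (respectively, $\ge0$).

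**Corollary 2.1** *A KKT point $x$ of (1) solves the NCP if $\phi\in\Phi_+$ and $\nabla F(x)$ is a $P$-matrix, or if $\phi\in\Phi_{++}$ and $\nabla F(x)$ is a $P_0$-matrix.*

**Proof.** If $v\ne0$, the characterizations with $z=v$ contradict (8) and its strict form, respectively. $\square$

**Remark.** Given C.1, the other conditions are necessary if Theorem 2.2 is to hold for every $F$. By C.1, any failure of C.2–C.4 occurs at a point $(a,b)\in S\setminus Q$. Take $n=1$, $F(t)=b+m(t-a)$ and $x=a$. Then $x$ is not a solution, $v\ne0$ and $\lambda=u+mv$. The choice $y=z$ shows that $x$ is regular if $m\ge0$ and strictly regular if $m>0$.

- If C.2 fails, then $m=-u/v>0$ gives $\lambda=0$.
- If C.3 fails, then $x=0$ and $v>0$, and a large $m>0$ gives $\lambda\ge0$.
- If C.4 fails, then $u=0$, and $m=0$ gives $\lambda=0$.

In each case $x$ is a KKT point. The first two cases contradict the equivalences in both (a) and (b), and the third contradicts the one in (b).

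## 3. Strict complementarity and second-order conditions

The local results of [11] for the examples can also be obtained directly. For a solution $x$ of the NCP, put

$$J=\{i\mid x_i=0\},\qquad K=\{i\mid F_i(x)=0\},\qquad T=\{y\in R^n\mid y_J=0\}.$$

The solution is *nondegenerate* if $J\cap K=\emptyset$.

At a nondegenerate solution we have $v=0$, so $\lambda=u$. By (3)–(5), $\lambda_i=0$ for $i\in K$. For $i\in J$, the multiplier $\lambda_i$ equals $F_i(x)$, $F_i(x)^2$ or $F_i(x)^3$ for $\phi_{RG}$, $\phi_S$ or $\phi_A$, respectively. So $x$ is a KKT point with $x_i+\lambda_i>0$ for every $i$. This is the computation behind [11, Corollary 3.1].

The next theorem contains [11, Theorem 3.3]. That result assumes $\alpha>1$ and is deduced from Hessian theorems for two other merit functions. A direct expansion needs neither. Here we regard the formulas for $\phi_{RG}$ and $\phi_A$ as defining functions on all of $R^2$.

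**Theorem 3.1** *Let $x$ be a nondegenerate solution of the NCP. Let $\phi=\phi_{RG}$ and $\kappa=\alpha>0$, or let $\phi=\phi_A$ and $\kappa=1$. Then $\nabla^2f(x)$ exists, and*

$$\langle y,\nabla^2f(x)y\rangle=\kappa\sum_{i\in K}\langle\nabla F_i(x),y\rangle^2\qquad\text{for all }y\in T. \tag{9}$$

*If the vectors $\nabla F_i(x)$ $(i\in K)$ and $e_i$ $(i\in J)$ are linearly independent, this quantity is positive for every nonzero $y\in T$.*

**Proof.** Both functions $\phi$ are $C^2$ near each point of $Q\setminus\{(0,0)\}$. Hence $u$ and $v$, as functions of the point, are differentiable at $x$. So is $w=\nabla F\,v$, because $v(x)=0$ and $\nabla F$ is continuous. By (6), $\nabla^2f(x)$ exists.

Let $y\in T$ and let $|t|$ be small. For $i\in J$ we have $(x+ty)_i=0$ and $F_i(x+ty)>0$, so the $i$th term of $f(x+ty)$ vanishes. For $i\in K$ we have $x_i>0$, and near $(x_i,0)$,

$$\phi_{RG}(a,b)=\tfrac{\alpha}{2}b^2,\qquad \phi_A(a,b)=\tfrac12b^2+O(|b|^3).$$

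The second formula holds because $r-a=b^2/(r+a)=O(b^2)$ there. Substituting $b=F_i(x+ty)=t\langle\nabla F_i(x),y\rangle+o(t)$ yields

$$f(x+ty)=\frac{\kappa t^2}{2}\sum_{i\in K}\langle\nabla F_i(x),y\rangle^2+o(t^2).$$

Comparison with Taylor's formula gives (9). If the sum vanishes, then $y$ is orthogonal to all $n$ vectors listed in the theorem, and their linear independence forces $y=0$. $\square$

## 4. Concluding remarks

Both halves of Theorem 2.2 express the same fact: at a KKT point, $\nabla F(x)$ reverses the sign of $v$ in each coordinate. The reversal is weak for $\Phi_+$, and it is strict on the support of $v$ for $\Phi_{++}$. Table 1 records what the arguments above replace.

**Table 1: Comparison of the proofs**

| Result | Argument in [11] | Argument here |
|---|---|---|
| Theorem 2.2(a) | Left to an adaptation of [3] | Inequality (8) |
| Theorem 2.2(b) | An auxiliary index set, estimates of $\langle y,\lambda\rangle$ and $\langle y,u\rangle$, and two nested contradictions | The strict form of (8) |
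| Theorem 2.1 | A lemma of [10], and separate checks of C.1–C.4 for $\phi_A$ | One table of signs |
| Theorem 3.1 | Two cited Hessian theorems and an auxiliary lemma, for $\alpha>1$ | One expansion, for $\alpha>0$ |

The original proof was already elementary, and the gain in Theorem 2.2 comes from removing steps rather than from a new technique. We know of no simpler proof of the full statement, although our step-by-step comparison is with [11] only. The level-set results of [11] are independent of Theorem 2.2 and have not been treated here.
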